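# TIGHT REGRET BOUNDS FOR SLOWLY MEAN-REVERTING LINEAR BANDITS ON WELL-ROUNDED CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear bandits whose parameter follows a known mean-reverting process projected onto a convex body $K\subset\mathbb R^d$, $d\ge2$. For the Euclidean ball, Meng and Wu give a regret lower bound but no upper bound. We consider the slow limit, in which the evolution noise $\sigma_w$ tends to zero, the reversion rate is proportional to $\sigma_w^2$, and $K$ and the reward noise $\sigma_e$ are fixed. Suppose the limiting state distribution is well rounded, meaning that its standard deviation is of order $s$ in every direction. We show that the minimax steady-state regret over action sets of radius $L$ is then
$$d^{5/6}(L\sigma_w^2\sigma_e^2/s)^{1/3}$$
up to universal constants, whatever the shape of $K$. This determines the rate for the bounded model of Meng and Wu, whose lower bound is $O(\sigma_w^2)$ in this limit. We also construct instances showing that any such shape-independent upper bound implies Bourgain's slicing conjecture, now a theorem of Klartag and Lehec.

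***Index Terms***— Linear Bandits, Mean Reverting Process, Regret Bounds, Convex Geometry

## 1. INTRODUCTION

A learner in a drifting environment can never stop exploring, because old observations lose their value. Its performance is therefore measured by the regret paid per round in the long run. When the law of the drift is known, one would like to know how this regret depends on that law.

Meng and Wu [1] ask this question for linear bandits with a mean-reverting parameter. They treat a Gaussian model and a bounded model in which the state is projected onto a ball. Their upper bound covers only the first. Their lower bound for the second lets the learner see the previous state, so it does not charge for exploration. The bounded model is harder to analyze because neither its posterior nor its stationary law is Gaussian. It also raises a geometric question. Physical constraints are often boxes or simplices, and the optimal regret could depend on their shape.

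We show that in the slow limit, for well-rounded state distributions, the shape changes the minimax regret by at most a universal factor.

- Theorem 1 gives a lower bound for every convex domain, in terms of the average variance of the state.
- Theorem 2 constructs hard instances from convex bodies whose volume is small for their covariance.
- Theorem 3 gives an upper bound for every convex domain and all action sets, in terms of the smallest variance of the state.

Theorems 1 and 3 match when the two variances are comparable, as they always are for the ball. Theorem 2 shows that Theorem 3 implies the slicing theorem [2], which explains why our proof uses the tools behind that theorem.

Earlier work on bounded stochastic drift concerns finitely many independent arms [3, 4]. Work on linear Gaussian systems [5] and time-varying Gaussian processes [6] has no constraint on the state. Variation-budget methods [7] apply here, but give order $\sigma_w^{1/3}$ per round, up to logarithms. Our lower bounds adapt the trade-off between exploration and estimation on a sphere from [8]. Our policy and its information-theoretic analysis build on Russo and Van Roy [9] and Min and Russo [10]. The geometric step uses estimates of Guan [11] and Klartag and Lehec [12], a Gaussian comparison in the manner of Eldan and Lehec [13], and an entropy argument of Cover and Zhang [14]. Related dimension-free comparisons in convex order appear in [15].

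## 2. PROBLEM FORMULATION

At time $t$ the learner chooses $x_t$ from a compact set $\mathcal D$ of vectors of norm at most $L$. It observes $y_t=x_t^\top\theta_t+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma_e^2)$ and $\sigma_e>0$. The state follows
$$\theta_{t+1}=\Pi_K\big((1-\rho)\theta_t+\rho\mu+\xi_t\big),\qquad \xi_t\sim\mathcal N(0,\sigma_w^2I).\tag{1}$$
Here $K\ni\mu$ is a convex body in $\mathbb R^d$, $d\ge2$, and $\Pi_K$ is the Euclidean projection. All noises are independent, and the learner knows the model. The bounded model of [1] is $K=\mathcal B(\mu,S)$. We call the recursion without $\Pi_K$ the *free process*.

The chain has a unique stationary law by Doeblin's condition, and we start it from that law. With $h(\theta)=\max_{x\in\mathcal D}x^\top\theta$, define
$$\bar r(\mathcal D)=\inf_{\text{policies}}\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[h(\theta_t)-x_t^\top\theta_t],\qquad r^*=\sup_{\mathcal D}\bar r(\mathcal D).$$

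The *slow limit* is $\sigma_w\to0$ with $\rho=\kappa\sigma_w^2$, where $\kappa\ge0$ and the other parameters are fixed. In this scaling the reversion and the constraint act on the same time scale. The limiting state density is
$$\pi(\theta)\propto e^{-\kappa\|\theta-\mu\|^2}\mathbf 1_K(\theta).$$
Let $s_{\min}^2$ and $s_{\rm av}^2$ be the smallest and the average eigenvalue of its covariance, and put
$$\mathcal R(s)=d^{5/6}(L\sigma_w^2\sigma_e^2/s)^{1/3}.$$

In proofs we rescale to $L=1$ and write $\sigma=\sigma_w$ and $\alpha=1-\rho$. The constants $c,C$ are universal, while $M$ may depend on $K,\mu,\kappa,\sigma_e$. The symbols $O$ and $o$ may also depend on fixed auxiliary choices. Let $K_\omega$ be the set of points of $K$ farther than $\omega$ from the boundary.

**Lemma 1.** *Fix $\omega>0$. In the slow limit:*

*(a) $\mathbb E\|\theta_{t+1}-\theta_t-\xi_t\|\le M\sigma^2$.*

*(b) From any starting point, $(\mathbb E\|\theta_n-\theta_0\|^6)^{1/3}\le Mn\sigma^2$.*

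*(c) Let $\theta_0\in K_\omega$ and $P=n\sigma^2\to0$. With probability $1-O(P^{10})$, the chain agrees with the free process for $2n$ steps and stays within $P^{2/5}$ of $\theta_0$.*

*(d) On $K_\omega$ the stationary law has a density, which converges uniformly to $\pi$.*

*Proof.* (a) Let $z_t$ be the point before projection, and let $\mathcal B(o,r_0)\subset K$. Since $z_t-\theta_{t+1}$ is an outer normal at $\theta_{t+1}$,
$$\|z_t-o\|^2\ge\|\theta_{t+1}-o\|^2+2r_0\|z_t-\theta_{t+1}\|.$$
Also $\mathbb E\|z_t-o\|^2\le\mathbb E\|\theta_t-o\|^2+M\sigma^2$. Stationarity gives $\mathbb E\|z_t-\theta_{t+1}\|\le M\sigma^2$. The reversion term is also at most $M\sigma^2$.

(b) Projection does not increase the distance to $\theta_0$. Iterate the smoothness inequality $\|v+\xi\|_{L^6}^2\le\|v\|_{L^6}^2+5\|\xi\|_{L^6}^2$, valid for symmetric $\xi$ independent of $v$. Reversion adds at most $M\sigma^2$ per step.

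(c) The free process has total drift $O(P)$ and variance $O(P)$. Apply the Gaussian maximal inequality.

(d) Eq. (1) is the projected Langevin algorithm for $\pi$ with step $\sigma^2$. By [16, Theorem 2], from every interior starting point,
$$\lim_{\tau\to\infty}\limsup_{\sigma\to0}W_2\big(\mathrm{law}(\theta_{\lfloor\tau/\sigma^2\rfloor}),\pi\big)=0.$$
Two chains driven by the same noise never move apart, so by compactness this holds uniformly over starting points. Hence the stationary law converges weakly to $\pi$.

Let $\mathcal P$ be the free kernel, let $n=\lfloor\tau/\sigma^2\rfloor$ with $\tau$ small, and let $f$ be smooth and supported in $K_\omega$. Telescoping gives
$$\mathbb Ef(\theta_n)-\mathbb E\mathcal P^nf(\theta_0)=\sum_{k<n}\mathbb E\big[\mathcal P^{n-k-1}f(\theta_{k+1})-\mathcal P^{n-k-1}f(z_k)\big].$$
If $z_k\ne\theta_{k+1}$, the segment between them avoids the interior of $K$. Started on this segment, the mean of the free process stays at least $\omega/2$ from $K_\omega$ for $n$ steps. At that distance, Gaussian densities have gradients bounded uniformly in their variance. By the proof of (a), the sum is therefore $O(\tau)\|f\|_{L^1}$.

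As $\sigma\to0$, the density after $n$ free steps converges uniformly to the Ornstein–Uhlenbeck evolution of $\pi$ at time $\tau$. This tends to $\pi$ uniformly on $K_\omega$ as $\tau\to0$. □

## 3. REGRET LOWER BOUND

Both lower bounds use curved action sets. On such a set, an action informs the learner about new directions only to the extent that it is suboptimal.

**Lemma 2.** *Suppose $h$ is smooth on an open set $\mathcal O\subset K$, and*
$$h(\theta)-x^\top\theta\ge\frac{\|x-\nabla h(\theta)\|^2}{2\Lambda}\qquad(x\in\mathcal D,\ \theta\in\mathcal O).\tag{2}$$
*Let $Q(\theta)$ be the projection onto $\nabla h(\theta)^\perp$, and let $\ell=\operatorname{tr}(Q\nabla^2h)$. Then, in the slow limit,*
$$\liminf\frac{\bar r(\mathcal D)}{(\sigma\sigma_e)^{2/3}}\ge\frac1{160\,d\,\Lambda^{5/3}}\int_{\mathcal O}\ell^2\,\pi .$$
*The same holds if $\sigma_e$ varies with $\sigma$, provided it is bounded and $\sigma_e/\sigma^2\to\infty$.*

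*Proof.* Put $n=\lfloor(\sigma_e/(\Lambda\sigma^2))^{2/3}\rfloor$ and $P=n\sigma^2$. Then
$$P\sim(\sigma\sigma_e/\Lambda)^{2/3},\qquad n/\sigma_e^2\le(\Lambda P)^{-2}.$$
Consider a window $0\le t<2n$. Condition on the past and on $\theta_0$, which we take in a compact subset of $\mathcal O$. Evaluate $H=\nabla^2h$, $Q$ and $\ell$ at $\theta_0$. Taking $x=\nabla h(\theta')$ in (2) and letting $\theta'\to\theta_0$ shows that $H\preceq\Lambda I$.

Run the policy on the free process, and set
$$g_t=\nabla h(\theta_0)+H(\theta_t-\theta_0),\qquad V_t=\mathbb E\|x_t-g_t\|^2,\qquad V=\frac1{2n}\sum_{t<2n}V_t .$$
By (2), Lemma 1(c) and Taylor's theorem, the true average regret in the window is at least $V/(4\Lambda)-o(P)$.

For the free process, the posterior of the path is Gaussian. Let $\Sigma_t$ be the posterior covariance of $\theta_t$ before round $t$. Marginalizing the precision matrix of the path gives
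$$v^\top\Sigma_t^{-1}v=\min_{\phi_0=0,\ \phi_t=v}\ \sum_{k<t}\Big(\frac{\|\phi_{k+1}-\alpha\phi_k\|^2}{\sigma^2}+\frac{(x_k^\top\phi_k)^2}{\sigma_e^2}\Big).$$
Choose $\phi_k=kv/t$ and sum over an orthonormal basis of the range of $Q$. Since $Q\nabla h(\theta_0)=0$ and $\mathbb E\|\theta_k-\theta_0\|^2\le3dP$, we have $\mathbb E\|Qx_k\|^2\le2V_k+6d\Lambda^2P$. Hence, for $n\le t<2n$,
$$\mathbb E\operatorname{tr}(Q\Sigma_t^{-1}Q)\le\frac{4d}P+\sum_{k<2n}\frac{\mathbb E\|Qx_k\|^2}{\sigma_e^2}\le\frac{16d}P+\frac{4V}{\Lambda^2P^2}.$$

Given the history, $x_t$ is independent of $\theta_t$, so $V_t\ge\mathbb E\operatorname{tr}(H\Sigma_tH)$. By Cauchy–Schwarz, $\ell^2\le V_t\,\mathbb E\operatorname{tr}(Q\Sigma_t^{-1}Q)$. Averaging over $n\le t<2n$ yields
$$\ell^2\le2V\Big(\frac{16d}P+\frac{4V}{\Lambda^2P^2}\Big).$$
If $V\le d\Lambda^2P$, this gives $V\ge\ell^2P/(40d)$. Otherwise the same bound follows from $\ell\le d\Lambda$. Average over $\theta_0$ using Lemma 1(d), and let the compact subset increase to $\mathcal O$. □

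### 3.1. Regret lower bound for every convex domain

**Theorem 1.** *For every $K,\mu,\kappa$ there is an action set $\mathcal D$, independent of the noise levels, such that in the slow limit*
$$\liminf\ \bar r(\mathcal D)/\mathcal R(s_{\rm av})\ge c.$$
*This remains true when $\sigma_e=\sigma_w$.*

*Proof.* Let $b$ be the mean of $\pi$, and let $w_0=b/\|b\|$, or any unit vector if $b=0$. Put $r=s_{\rm av}\sqrt d$ and $R=\max\{1,\|b\|/(2r)\}$. Take the spherical cap
$$\mathcal D=\big\{\tfrac13(w_0+R(w-w_0)):\ \|w\|=1,\ \|w-w_0\|\le2/R\big\},$$
which lies in the unit ball. Let
$$\mathcal O=\{\theta\in\operatorname{int}K:\ \|\theta-b\|<2r,\ \|\theta\|>c_1rR\}.$$

For a log-concave law, Borell's lemma shows that $\Pr(\|\theta\|\le t)\ge2/3$ implies $\mathbb E\|\theta\|^2\le Ct^2$. Under $\pi$ we have $\mathbb E\|\theta\|^2\ge r^2R^2$. So for a small universal $c_1$, the second condition in $\mathcal O$ has probability at least $1/3$. Chebyshev's inequality then gives $\pi(\mathcal O)\ge1/12$.

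For $\theta\in\mathcal O$, the direction $u=\theta/\|\theta\|$ satisfies $\|u-w_0\|\le2/R$. Therefore
$$h(\theta)=\frac{R\|\theta\|-(R-1)w_0^\top\theta}3,\qquad h(\theta)-x^\top\theta=\frac{3\|\theta\|}{2R}\|x-\nabla h(\theta)\|^2.$$
Thus (2) holds with $\Lambda=1/(3c_1r)$. Moreover $\nabla^2h=R(I-uu^\top)/(3\|\theta\|)$, $\|\theta\|\le4rR$, and $u^\top\nabla h\ge1/3$. It follows that
$$\ell\ge\frac{d-2+1/9}{12r}\ge\frac{cd}r.$$
Lemma 2 gives the coefficient $cdr^{-1/3}=cd^{5/6}s_{\rm av}^{-1/3}$. □

### 3.2. Regret lower bound for domains of small volume

Let $K_0\subset\mathbb R^k$ be a convex body whose uniform law has mean zero and identity covariance. Its *isotropic constant* is $\mathsf L=\operatorname{vol}(K_0)^{-1/k}$, which always exceeds $(2\pi e)^{-1/2}$. Bourgain's slicing problem asked whether $\mathsf L$ is bounded by a universal constant. The next construction turns a large $\mathsf L$ into large regret.

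**Theorem 2.** *Let $d=k+1$ and $\kappa=0$. For large $b$, the domain $K=K_0\times[b-\sqrt3,b+\sqrt3]$, which has $s_{\min}=s_{\rm av}=1$, admits an action set such that in the slow limit*
$$\liminf\ \bar r(\mathcal D)/\mathcal R(1)\ge c\log^2(\sqrt{2\pi e}\,\mathsf L).$$

*Proof.* Let $X$ be uniform on $K_0$, let $G$ be an independent standard Gaussian, and write $\operatorname{Ent}$ for differential entropy. Write the Fisher information of $X+\delta G$ as $kj(\delta)/\delta^2$. De Bruijn's identity gives
$$\int_0^1\frac{j(\delta)}\delta\,d\delta=\frac{\operatorname{Ent}(X+G)-\operatorname{Ent}(X)}k\ge\log(\sqrt{2\pi e}\,\mathsf L).$$
We may thus fix $\delta\in(0,1]$ with $j=j(\delta)\ge\frac16\delta^{1/6}\log(\sqrt{2\pi e}\,\mathsf L)$.

Let $e^{-W}$ be the density of $X+\delta G$, and put $f(y)=\delta^2\,\mathbb EW(y+\delta G)$. Log-concavity and Gaussian smoothing give $0\preceq\nabla^2W\preceq\delta^{-2}I$. Consequently
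$$0\preceq\nabla^2f\preceq I,\qquad\mathbb E\Delta f(X)=kj,\qquad\mathbb E\|\nabla f(X)\|^2\le\delta^2kj.$$
Set $R=\delta\sqrt{2k}$. Markov's inequality and $\Delta f\le k$ give
$$\mathbb E\big[\Delta f(X)\,\mathbf 1\{\|\nabla f(X)\|<R\}\big]\ge kj/2.\tag{3}$$

Let $\chi(y)=y^\top\nabla f(y)-f(y)$, and let $\mathcal D$ consist of the vectors
$$x(y)=\frac12\Big(\frac{\nabla f(y)}R,\ 1-\frac{\chi(y)}{Rb}\Big),\qquad y\in2K_0,\quad\|\nabla f(y)\|\le R.$$
They lie in the unit ball for large $b$. For $\theta=(\theta',\theta_d)$ and $z=b\theta'/\theta_d$,
$$x(y)^\top\theta=\frac{\theta_d}2+\frac{\theta_d}{2Rb}\big(f(y)+\nabla f(y)^\top(z-y)\big).$$
On $\mathcal O=\{\theta\in\operatorname{int}K:\|\nabla f(z)\|<R\}$ the best action is therefore $x(z)$.

Since $\nabla^2f\preceq I$, the regret of $x(y)$ is at least $\frac{\theta_d}{4Rb}\|\nabla f(y)-\nabla f(z)\|^2$. Convexity also gives
$$|\chi(y)-\chi(z)|\le\max(\|y\|,\|z\|)\,\|\nabla f(y)-\nabla f(z)\|.$$
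Hence (2) holds with $\Lambda=1/R$ for large $b$.

As $b\to\infty$, the Hessian of $h$ tends to $\nabla^2f(\theta')/(2R)$ on the first $k$ coordinates and to zero elsewhere. In the limit those coordinates carry at most half of $\|\nabla h\|^2$. So $\ell\ge\Delta f(\theta')/(4R)-o(1)$. By (3), Fatou's lemma and Jensen's inequality, $\int_{\mathcal O}\ell^2\pi\ge c(kj/R)^2$ for large $b$. Lemma 2 now gives the coefficient $ck^{5/6}j^2\delta^{-1/3}$, and the choice of $\delta$ finishes the proof. □

## 4. PROPOSED METHOD AND REGRET BOUND

Split time into blocks of length $N=\lceil\sigma^{-3/2}\rceil$. Each block has a random *message*, generated from its states and independent randomness. The message includes the point $q\in\sigma\mathbb Z^d$ nearest to the first state of the block. It determines a *benchmark action* $\tilde x_t\in\mathcal D$ for each round of the block. The learner never sees the messages, and uses their law only to decide what to learn.

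**Algorithm 1** Posterior Sampling of a Benchmark Action

```
Require: action set D, the model, the message rule of Section 4.3
for t = 1, 2, ... do
    Compute the law of the benchmark action given past actions and rewards
    Draw x_t from this law, play it, and observe y_t
```

The algorithm uses the exact posterior, and we make no claim about its running time. All error terms in this section are uniform in $\mathcal D$.

**Theorem 3.** *For every $K,\mu,\kappa$ and fixed $\sigma_e>0$, in the slow limit*
$$\limsup\ r^*/\mathcal R(s_{\min})\le C,$$
*and Algorithm 1 achieves this bound.*

The messages will describe the state most accurately in the directions where $h$ is most curved. The cost of doing so is governed by $\operatorname{tr}(\nabla^2h)^{1/2}$, the trace of the matrix square root, which we bound first.

### 4.1. A curvature inequality

**Lemma 3.** *Let $X$ be log-concave and compactly supported, with covariance at least $s^2I$. For every smooth, convex, 1-Lipschitz $f$,*
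$$\mathbb E\operatorname{tr}\big(\nabla^2f(X)\big)^{1/2}\le Cd^{3/4}s^{-1/2}.$$

*Proof.* In Steps 1–3, assume that $X$ has mean zero and identity covariance.

*Step 1: few eigenvalues become small.* Stochastic localization provides a Brownian motion $B$ and a martingale $m_t=\mathbb E[X\mid\mathcal F_t]=\int_0^tA_\tau\,dB_\tau$. Here $A_t=\operatorname{Cov}(X\mid\mathcal F_t)\preceq I/t$ and $A_0=I$. Let $\lambda_i$ be the eigenvalues of $A_t$, and let $T_{ijk}$ be the conditional third central moments in an eigenbasis. We use three known facts:
$$\frac d{dt}\mathbb E\sum_i\psi(\lambda_i)=\mathbb E\Big[\frac12\sum_{i,j,k}T_{ijk}^2\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}-\sum_i\lambda_i^2\psi'(\lambda_i)\Big],\tag{4}$$
$$\sum_{j,k:\ \lambda_j,\lambda_k\le u}T_{ijk}^2\le4t^{-1/2}u^{3/2}\lambda_i\qquad(u>0),\tag{5}$$
$$\mathbb E\,\#\{i:\lambda_i\ge3\}\le Cd\exp(-t^{-c}).\tag{6}$$
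In (4), $\psi$ is $C^2$ and the quotient means $\psi''(\lambda_i)$ when $\lambda_i=\lambda_j$. Facts (4) and (5) are [11, Eqs. (2.15) and (2.22)]. Fact (6) is proved in [12, Section 5], following [11].

Take $\psi(\lambda)=(1-\lambda)_+^6$ and $F(t)=d^{-1}\mathbb E\sum_i\psi(\lambda_i)$. Since $\psi''$ is nonnegative and nonincreasing, the quotient in (4) is at most $\psi''(\lambda_i)+\psi''(\lambda_j)$. The first term in (4) is thus at most $\sum_i\psi''(\lambda_i)\sum_{j,k}T_{ijk}^2$.

By (5), the terms with $\lambda_j,\lambda_k\le3$ contribute at most $Ct^{-1/2}\sum_i(1-\lambda_i)_+^4$. By symmetry of $T$ and (5) with $u=1/t$, the others contribute at most $Ct^{-3}\#\{k:\lambda_k>3\}$. The last term in (4) contributes at most $6\sum_i(1-\lambda_i)_+^4$. Hölder's inequality and (6) now give
$$F'\le Ct^{-1/2}F^{2/3}+Ct^{1/2}\qquad(t\le1).$$
Since $F(0)=0$, the running maximum $F_*$ satisfies $F_*\le Ct^{1/2}F_*^{2/3}+Ct^{3/2}$. Hence $F(t)\le Ct^{3/2}$.

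*Step 2: Gaussian comparison.* Write $Y\le_{\rm cx}X$ if $\mathbb E\phi(Y)\le\mathbb E\phi(X)$ for all convex $\phi$. Let $\tilde A_\tau$ be $A_\tau$ with every eigenvalue below $1/2$ raised to $1/2$. By Step 1,
$$\int_0^t\tilde A_\tau\,dB_\tau=m_t+E_t,\qquad\mathbb E\|E_t\|^2\le Cdt^{5/2}.$$
For a standard Gaussian $G$ we have $\frac12\sqrt t\,G\le_{\rm cx}m_t+E_t$. To see this, apply Itô's formula to $\mathbb E\phi(x+\frac12\sqrt{t-\tau}\,G)$ along the integral. This function is convex in $x$ and $\tilde A_\tau^2\succeq I/4$, so the drift is nonnegative.

Strassen's theorem gives a coupling with $\frac12\sqrt t\,G=\mathbb E[m_t+E_t\mid G]$. Setting $Y=\mathbb E[m_t\mid G]$, we obtain functions $Y,Z$ of $G$ such that
$$G=2t^{-1/2}Y+Z,\qquad Y\le_{\rm cx}X,\qquad\mathbb E\|Z\|^2\le Cdt^{3/2}.\tag{7}$$

*Step 3: entropy growth.* Let $W,Z$ be arbitrarily dependent, and let $G'$ be an independent standard Gaussian. Then
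$$\operatorname{Ent}(W+Z)\le\operatorname{Ent}(W+\delta G')+\frac{\mathbb E\|Z\|^2}{2\delta^2}.\tag{8}$$
Indeed, conditioning on $Z-\delta G'$ lowers the left side by at most $I(Z;Z-\delta G')\le\mathbb E\|Z\|^2/(2\delta^2)$. After this conditioning, $W+Z$ is a translate of $W+\delta G'$.

Take $G$ independent of $X$, and put $X'=X+\frac\delta2G'$ and $\beta=2\delta t^{-1/2}$. By (7) and (8),
$$\operatorname{Ent}(X+\delta G)\le\operatorname{Ent}(X'+\beta Y)+Cdt^{3/2}.$$
The density of $X'$ is $e^{-V}$ with $V$ convex, and $Y\le_{\rm cx}X'$. Gibbs' inequality gives
$$\operatorname{Ent}\Big(\frac{X'+\beta Y}{1+\beta}\Big)\le\mathbb EV\Big(\frac{X'+\beta Y}{1+\beta}\Big)\le\mathbb EV(X')=\operatorname{Ent}(X').$$
Thus $\operatorname{Ent}(X'+\beta Y)\le\operatorname{Ent}(X')+d\beta$. With $t=\sqrt\delta$, halving $\delta$ lowers $\operatorname{Ent}(X+\delta G)$ by at most $Cd\delta^{3/4}$. Summing over successive halvings, and using continuity at $\delta=0$, we get
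$$\operatorname{Ent}(X+\delta G)-\operatorname{Ent}(X)\le Cd\delta^{3/4}\qquad(\delta\le1).\tag{9}$$

*Step 4: change of variables.* Return to general $X$. For $u>0$ the map $x\mapsto x+u\nabla f(x)$ is a diffeomorphism, so
$$\Phi(u):=\mathbb E\log\det\big(I+u\nabla^2f(X)\big)=\operatorname{Ent}(X+u\nabla f(X))-\operatorname{Ent}(X).$$
Whitening $X$ preserves this difference and leaves a displacement of norm at most $u/s$. Put $v=u/(s\sqrt d)$. For $v\le1$, (8) and (9) with $\delta=v^{8/11}$ give $\Phi(u)\le Cdv^{6/11}$. For $v>1$, comparison with $v=1$ gives $\Phi(u)\le Cd+d\log v$.

The integral $\int_0^\infty\log(1+u\lambda)u^{-3/2}du$ is a universal multiple of $\sqrt\lambda$. Since $6/11>1/2$,
$$\mathbb E\operatorname{tr}\big(\nabla^2f(X)\big)^{1/2}\le C\int_0^\infty\Phi(u)u^{-3/2}du\le Cd\,(s\sqrt d)^{-1/2}.\qquad\square$$

### 4.2. Regret against the benchmark

**Lemma 4.** *Suppose each message has mutual information at most $N\iota$ with the state path. Under Algorithm 1, the long-run average of $\mathbb E(\tilde x_t-x_t)^\top\theta_t$ is at most $C\sigma_e\sqrt{d\iota}+o(\sigma^{2/3})$.*

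*Proof.* Let $T$ be a multiple of $N$, and let $\mathcal G$ be the list of messages up to time $T$. Write $\mathbb E_t$ for expectation given the history $\mathcal H_t$ before round $t$. Put $m=\mathbb E_t\theta_t$ and $w=\mathbb E_t[\theta_t\mid\mathcal G]-m$.

Given $\mathcal H_t$, the action $x_t$ is an independent copy of $\tilde x_t$. As in [9], Cauchy–Schwarz with the matrix $\mathbb E_t\tilde x_t\tilde x_t^\top$ gives
$$\mathbb E_t(\tilde x_t-x_t)^\top\theta_t=\mathbb E_t\tilde x_t^\top w\le\sqrt{d\,\mathbb E_t(x_t^\top w)^2}.\tag{10}$$

Let $\zeta=x_t^\top(\theta_t-m)$. Given $\mathcal H_t$ and $x_t$, its mean is zero, and it becomes $x_t^\top w$ once $\mathcal G$ is also given. Consider the bounded statistic $\sqrt e\,\sigma_e\sin((y_t-x_t^\top m)/\sigma_e)$. Its average over $\eta_t$ is $\sigma_e\sin(\zeta/\sigma_e)$, which is within $|\zeta|^3/(6\sigma_e^2)$ of $\zeta$. Pinsker's inequality therefore gives
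$$\mathbb E(x_t^\top w)^2\le4e\sigma_e^2\,I(\mathcal G;y_t\mid\mathcal H_t,x_t)+\sigma_e^{-4}\,\mathbb E\zeta^6.\tag{11}$$
The messages and the history are independent given the states. By the chain rule and data processing, the mutual informations in (11) sum to at most $T\iota$.

To bound $\mathbb E\zeta^6$, let $\mathbf q$ list the grid points of all blocks, and put $\zeta'=\mathbb E_t[\zeta\mid x_t,\mathbf q]$. By Lemma 1(b),
$$\|\zeta-\zeta'\|_{L^6}\le2\|\theta_t-q\|_{L^6}=O(\sigma^{1/4}).$$
Since $K$ is bounded, $|\zeta'|\le M$ and $y_t$ is conditionally sub-Gaussian with constant $M$. The Donsker–Varadhan inequality gives $\mathbb E\zeta'^2\le M\,I(\mathbf q;y_t\mid\mathcal H_t,x_t)$. These informations sum to at most the Shannon entropy of $\mathbf q$, which is $O(TN^{-1}\log(1/\sigma))$.

The time average of $\mathbb E\zeta^6$ is thus $O(\sigma^{3/2}\log(1/\sigma))=o(\sigma^{4/3})$. Average (10) and (11) over time, using Jensen's inequality. □

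### 4.3. Proof of Theorem 3

Put $\Psi=d^{3/4}s_{\min}^{-1/2}$ and $\varepsilon=(d\sigma^2\sigma_e^2/\Psi)^{1/3}$. Fix $\omega>0$. Choose $a\in(0,\omega)$ so that $\pi(\theta)\le2\pi(\theta')$ whenever $\theta,\theta'\in K$ are within distance $2a$. Let $\varphi$ be a smooth probability density supported in $\mathcal B(0,a)$, and define
$$f=h*\varphi,\qquad\Gamma=\big(\nabla^2f+(\Psi/d)^2I\big)^{1/2}.$$
The eigenvalues of $\Gamma$ are bounded above and away from zero, uniformly in $\mathcal D$. Lemma 3 gives
$$\int\operatorname{tr}\Gamma\ \pi\le C\Psi.\tag{12}$$

*Messages.* Number the rounds of a block from zero. Call the block *interior* if $q\in K_{2\omega}$.

- In an interior block, draw $U$ with density $\varphi(\cdot-q)$. Let $(\gamma_i,e_i)$ be the eigenpairs of $\Gamma(U)$, and set $n_i=\lceil\varepsilon/(\sigma^2\gamma_i)\rceil$.
- In any other block, let $e_i$ be the standard basis, and set every $n_i$ equal to $n=\lceil\varepsilon\sqrt\omega/\sigma^2\rceil$.

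All these periods have order $\sigma^{-4/3}$, which is $o(N)$. The message consists of $q$, of $U$ if it was drawn, and of a list of *reports*. At times $0,n_i,2n_i,\dots$, the report in direction $e_i$ is $e_i^\top\theta_t$ plus independent $\mathcal N(0,n_i\sigma^2)$ noise.

By Lemma 1(d), for small $\sigma$ the joint density of $(\theta_0,U)$ on interior blocks is at most
$$4\pi(U)\,\varphi(U-q).\tag{13}$$
Integrating over $\theta_0$ shows that the density of $U$ is at most $5\pi(U)$. The other blocks have probability at most $1-\pi(K_{3\omega})+o(1)\le M\omega$.

*Information.* The grid point carries $O(\log(1/\sigma))$ information, and $U$ adds none. For each report, compare its law with a Gaussian of the same variance centered at $p$. Here $p$ is the preceding report in that direction, or $e_i^\top q$ for the first report. The information added is at most the expected divergence
$$\mathbb E\,\frac{(e_i^\top\theta_t-p)^2}{2n_i\sigma^2}.$$
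Given $(q,U)$, this is at most $2$ in interior blocks, by Lemma 1(c). In the other blocks it is at most $M$, by Lemma 1(b). There are at most $N/n_i+1$ reports in direction $e_i$. By (12), we may take
$$\iota=(C\Psi+M\sqrt\omega)\,\sigma^2/\varepsilon.\tag{14}$$

*Benchmark in interior blocks.* Let $p_i$ be the latest report in direction $e_i$, made at time $t_i\le t$. Let $\tilde x_t$ maximize $x^\top\hat\theta_t$ over $\mathcal D$, where
$$\hat\theta_t=\mu+\sum_i\alpha^{t-t_i}(p_i-e_i^\top\mu)e_i.$$
By Lemma 1(c), we may use the free process at a cost of $O(\sigma^5)$. Write
$$\theta_t=\mu+\alpha^t(\theta_0-\mu)+A,\qquad v=\theta_t-\hat\theta_t.$$
Given $U$, the pair $(A,v)$ is centered Gaussian and independent of $\theta_0$, and $\mathbb E(e_i^\top v)^2\le2n_i\sigma^2\le3\varepsilon/\gamma_i$. At a further cost of $O(\sigma^5)$, we restrict to $\|A\|,\|v\|\le\sigma^{1/5}$.

Almost surely, the regret of $\tilde x_t$ is at most $v^\top(\nabla h(\theta_t)-\nabla h(\theta_t-v))$. We claim that for fixed $U,A,v$ and small $\sigma$,
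$$\int_K\varphi(U-q)\,v^\top\big(\nabla h(\theta_t)-\nabla h(\theta_t-v)\big)\,d\theta_0\le2v^\top\Gamma(U)^2v.\tag{15}$$

By mollification it suffices to treat smooth, convex, 1-Lipschitz $h$. Write the inner product as $\int_0^1v^\top\nabla^2h(z)v\,d\tau$ with $z=\theta_t-\tau v$, and change variables from $\theta_0$ to $z$. The Jacobian is $1+o(1)$. Also $\|z-q\|=o(1)$, so
$$\varphi(U-q)\le\varphi(U-z)+o(1)\,\mathbf 1\{\|U-z\|\le2a\}.$$
By the divergence theorem, $\int_{\mathcal B(U,2a)}\Delta h=O(1)$. The left side of (15) is therefore at most $(1+o(1))v^\top\nabla^2f(U)v+o(1)\|v\|^2$, which proves the claim.

Given $U$, we have $\mathbb E\,v^\top\Gamma^2v\le3\varepsilon\operatorname{tr}\Gamma$. By (12), (13) and (15), interior blocks contribute at most $C\Psi\varepsilon$ per round to the regret of the benchmark.

*Benchmark in the other blocks.* Let $\theta_{t_0}+g$ be the latest vector of reports, where $g\sim\mathcal N(0,n\sigma^2I)$. Let $\tilde x_t$ be optimal for this vector. Regret is nonnegative, so it suffices to bound the regret of this rule when it is used in every block. We have
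$$\tilde x_t^\top\theta_{t_0}\ge2h(\theta_{t_0}+g)-h(\theta_{t_0}+2g).$$
Jensen's inequality gives $\mathbb Eh(\theta_{t_0}+g)\ge\mathbb Eh(\theta_{t_0})$. The vector $\theta_{t_0}+2g$ has the law of $\theta_{t_0}$ plus the next $4n$ innovations. By Lemma 1(a) and stationarity,
$$\mathbb Eh(\theta_{t_0}+2g)\le\mathbb Eh(\theta_{t_0})+4Mn\sigma^2.$$
Lemma 1(a) also gives $\mathbb E\,\tilde x_t^\top(\theta_t-\theta_{t_0})\ge-Mn\sigma^2$. These blocks therefore contribute at most $M\varepsilon\sqrt\omega$ per round.

*Conclusion.* The constant $M$ does not depend on $\omega$, so we may choose $\omega$ with $M\sqrt\omega\le\Psi$. By Lemma 4 and (14), the steady-state regret of Algorithm 1 is at most
$$C\Psi\varepsilon+C\sigma\sigma_e\sqrt{d\Psi/\varepsilon}+o(\sigma^{2/3})\le(C+o(1))\,\mathcal R(s_{\min}).\qquad\square$$

Theorems 2 and 3 together bound the isotropic constant of every convex body. This is not an independent proof of the slicing theorem, since we use (6). It shows that any proof of Theorem 3, for any algorithm, also proves that theorem.

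## 5. EXAMPLES

Below, $\asymp$ means equality up to universal constants once $\sigma_w$ is small enough. How small may depend on the fixed parameters, including $d$.

**Corollary 1.** *For the bounded model of [1], with $K=\mathcal B(\mu,S)$ and fixed $\sigma_e$, in the slow limit*
$$r^*\asymp d\left(\frac{L\sigma_w^2\sigma_e^2}{\min\{S,\ \sigma_w\sqrt{d/\rho}\}}\right)^{1/3}.$$

*Proof.* By symmetry, $s_{\min}=s_{\rm av}=s$. Under $\pi$, the radius $\|\theta-\mu\|$ has density proportional to $t^{d-1}e^{-\kappa t^2}$ on $[0,S]$. Its second moment is at most $\min\{S^2,d/(2\kappa)\}$. The density increases up to $t_0=\min\{S,\sqrt{(d-1)/(2\kappa)}\}$, so the radius exceeds $t_0/2$ with probability at least $1/2$. Hence $s\sqrt d\asymp\min\{S,\sqrt{d/\kappa}\}$. Apply Theorems 1 and 3. □

In this limit the lower bound of [1, Theorem 3] is $O(\sigma_w^2)$, while the true order is $\sigma_w^{2/3}$. For $\sigma_e=\sigma_w$, Theorem 1 raises the lower bound to order $\sigma_w^{4/3}$. The corollary also shows that a tighter constraint *increases* the optimal regret once $S$ falls below $\sigma_w\sqrt{d/\rho}$. The same noise turns a short state vector faster than a long one.

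If $K$ has the symmetries of a cube or of a regular simplex about $\mu$, the covariance of $\pi$ is $s^2I$ for some $s$. Then $r^*\asymp\mathcal R(s)$. Thus the regular simplex and all $\ell_p$ balls with $p\ge1$, including the cube, are equally hard once their variances agree.

## 6. CONCLUSION

We determined, up to universal constants, the minimax steady-state regret of projected mean-reverting linear bandits in the slow limit, for fixed reward noise and well-rounded state distributions. The domain enters only through the variance of the state, and this fact implies the slicing theorem. For elongated domains our bounds differ by the factor $(s_{\rm av}/s_{\min})^{1/3}$. We have not proved a matching upper bound for $\sigma_e=\sigma_w$, or a guarantee for the greedy particle filter of [1].
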